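\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bp}{\bm{\phi}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Short Proofs for Communication-Censored\\ Decentralized Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

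\begin{abstract}
This paper revisits COKE, the communication-censored ADMM algorithm of Xu, Wang, Chen and Tian for kernel learning over a network. Their main theorem says that the predictor of every agent converges linearly to the centralized one. We prove it from first principles in about a page, for every penalty parameter and with an explicit error bound for arbitrary censoring thresholds. Once the dual variable is replaced by the running sum of the broadcast errors, the algorithm becomes one equation, and the proof consists of expanding one square and applying the triangle inequality. We also give an elementary proof of the excess risk bound $3\lambda+O(1/\sqrt T)$ that is built on this theorem, by revealing the random features one at a time. The printed form of that bound needs a normalization and a qualification of its constant, and we show why.
\end{abstract}

\noindent\textbf{Keywords:} Decentralized kernel learning, ADMM, communication censoring, linear convergence, random features.

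\section{Introduction}

Agents that cannot share their data can still fit a common kernel model. They draw the same random features (RF) and then seek consensus on a coefficient vector of fixed length. \citet{xu} do this with the alternating direction method of multipliers (ADMM) and call the result DKLA. In the censored variant, COKE, an agent stays silent whenever its iterate is close to the last one it sent.

The central guarantee, their Theorem 2, is that geometrically decreasing thresholds preserve linear convergence. Their Theorem 1 is the uncensored case, and their Theorem 3 bounds the risk of the limit. The proofs import the ADMM analyses of \citet{shi} and \citet{liu}, and the statistical results of \citet{bartlett}, \citet{rudi} and \citet{li}. Our aim is to replace all of these by direct arguments.

\subsection{Related work}

\noindent\textbf{Decentralized ADMM.} \citet{shi} prove that the uncensored iteration contracts a weighted norm of variables attached to the arcs of the network. They show that an energy decreases, and that the decrease controls the remaining energy. We use the same principle, which goes back to the analysis of the proximal point method by \citet{rockafellar}. Running sums of iterates appear as dual variables in \citet{extra} and \citet{makhdoumi}.

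\medskip\noindent\textbf{Censored and inexact communication.} The theorem of \citet{liu}, as quoted by \citet{xu}, involves four auxiliary constants. For a linearized variant, \citet{cola} carry the censoring errors through the energy inequality. \citet{er} give a Lyapunov analysis of another event-triggered ADMM. Closest to our argument is the work of \citet[Section III and Lemma 5]{zhu} on quantized ADMM. They write each step as an exact step plus an error, cite the contraction of \citet{shi}, and apply the triangle inequality. This treatment of errors is theirs. Adapting it to censoring is the shortest earlier route to Theorem 2 that we know.

\medskip\noindent\textbf{Learning with random features.} \citet{rudi} and \citet{li} obtain risk bounds through matrix concentration. \citet{lanthaler} avoid that tool and show that $O(\sqrt T)$ features suffice for risk $O(1/\sqrt T)$. Thus the absence of a logarithmic factor below is not new. Their bound assumes subexponential noise and has a large constant in front of $\lambda$. Our approximation lemma uses the recursion of greedy approximation \citep{jones,barron}. Versions with randomly chosen elements appear in \citet{yen} and \citet{griebel}. We keep a ridge penalty in the recursion and observe that its increments are bounded, which gives an exponential tail with the required constant.

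\subsection{Contributions}

\begin{itemize}
\item We prove Theorems 1 and 2 of \citet{xu} in full, without citing any convergence result. The route through \citet{shi} and \citet{zhu} lifts the iteration to arc variables, singles out an optimal arc multiplier, matches node and arc multipliers, and derives the perturbed iteration again as an ADMM. None of these steps is needed here, and there are no auxiliary constants to tune.
\item We prove their Theorem 3, with the two corrections explained in Remark~\ref{rem:fix}, under a weaker condition on the number of features. The proof rests on a scalar recursion and a variance computation. It uses no Rademacher complexity, matrix concentration or comparison with kernel ridge regression.
\end{itemize}

\subsection{Organization and notation of the paper}

\noindent\textbf{Organization.} Sections 2 and 3 recall the problem and the algorithms. Section 4 states the theorems, numbered as in \citet{xu}, and Section 5 concludes. Appendices A and B contain the proofs.

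\medskip\noindent\textbf{Notation.} We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For positive semidefinite $\bP$, put $\|\bZ\|_{\bP}^2=\langle\bZ,\bP\bZ\rangle$.

\section{Problem Statement}

There are $N\ge2$ agents on a graph with adjacency matrix $\mathbf A$, degree matrix $\mathbf D$ and set of unordered edges $\mathcal C$. Agent $i$ has neighbors $\mathcal N_i$ and holds $T_i$ samples $(\x_{i,t},y_{i,t})$. All $T=\sum_iT_i$ samples are independent with law $p$. The goal is to predict $y$ from $\x$ nearly as well as the best function in the reproducing kernel Hilbert space $\cH$ of a continuous shift-invariant kernel $\kappa$ with $\kappa(\x,\x)=1$. For a loss $\ell$, the risk of $f$ is $\cE(f)=\E_p[\ell(f(\x),y)]$.

\section{Algorithm Description}

\subsection{RF-based kernel learning}

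Let $\phi(\x,\bm\omega)$ be either feature map of \citet{rahimi}: the pair $[\cos\bm\omega^\top\x,\ \sin\bm\omega^\top\x]^\top$, or the scalar $\sqrt2\cos(\bm\omega^\top\x+\beta)$. The frequency is drawn from the spectral law of $\kappa$, and the uniform phase $\beta$ is regarded as part of $\bm\omega$. We need only
\begin{equation}\label{eq:rf}
\E_{\bm\omega}[\phi(\x,\bm\omega)^\top\phi(\x',\bm\omega)]=\kappa(\x,\x'),\qquad \|\phi(\x,\bm\omega)\|_2^2\le2 .
\end{equation}
Fix $L\ge1$ and $\lambda>0$. The agents share independent draws $\bm\omega_1,\dots,\bm\omega_L$, independent of the data. Let $\bp_L(\x)$ stack the blocks $\phi(\x,\bm\omega_l)/\sqrt L$, so that $\|\bp_L(\x)\|_2^2\le2$, and put $\hat f_{\bt}=\bt^\top\bp_L$. The centralized solution $\bt^*$ minimizes $\sum_i\hat R_i$, where
\[
\hat R_i(\bt)=\frac1{T_i}\sum_{t=1}^{T_i}\ell(\hat f_{\bt}(\x_{i,t}),y_{i,t})+\frac\lambda N\|\bt\|_2^2 .
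\]

\subsection{DKLA and COKE}

Fix a penalty $\rho>0$ and thresholds $h(k)\ge0$. Agent $i$ keeps an iterate $\bt_i^k$, its last broadcast value $\hat\bt_i^k$ and a dual variable $\bm\gamma_i^k$. For $k\ge1$, COKE performs
\begin{subequations}
\begin{align}
\bt_i^k&=\arg\min_{\bt}\Big\{\hat R_i(\bt)+\rho|\mathcal N_i|\|\bt\|_2^2+\bt^\top\Big[\bm\gamma_i^{k-1}-\rho\sum_{n\in\mathcal N_i}(\hat\bt_i^{k-1}+\hat\bt_n^{k-1})\Big]\Big\},\label{eq:primal}\\
\hat\bt_i^k&=\begin{cases}\bt_i^k&\text{if }\|\bt_i^k-\hat\bt_i^{k-1}\|_2\ge h(k),\\ \hat\bt_i^{k-1}&\text{otherwise,}\end{cases}\label{eq:censor}\\
\bm\gamma_i^k&=\bm\gamma_i^{k-1}+\rho\sum_{n\in\mathcal N_i}(\hat\bt_i^k-\hat\bt_n^k).\label{eq:dual}
\end{align}
\end{subequations}
DKLA is the case $h\equiv0$. Let $\bT^k,\hat\bT^k,\bm\Gamma^k,\bT^*$ be the matrices whose $i$th rows are $\bt_i^k,\hat\bt_i^k,\bm\gamma_i^k,\bt^*$, and let $\nabla\hat R(\bT)$ have rows $\nabla\hat R_i(\bt_i)$. Define
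\[
\bP=\rho(\mathbf D+\mathbf A),\qquad \bQ=\rho(\mathbf D-\mathbf A).
\]
Both are positive semidefinite, since their quadratic forms are $\rho\sum_{\{i,n\}\in\mathcal C}(z_i\pm z_n)^2$.

\section{Theoretical Guarantees}

The assumptions are those of \citet{xu}.

\begin{assum}\label{a:graph}
The graph is undirected and connected.
\end{assum}
\begin{assum}\label{a:convex}
There are $m,M>0$ such that each $\nabla\hat R_i$ is $M$-Lipschitz and satisfies $\langle\nabla\hat R_i(\bt)-\nabla\hat R_i(\bt'),\bt-\bt'\rangle\ge m\|\bt-\bt'\|_2^2$ for all $\bt,\bt'$.
\end{assum}
\begin{assum}\label{a:balance}
The sample sizes satisfy $\max_iT_i<11\min_iT_i$.
\end{assum}
\begin{assum}\label{a:exist}
The risk $\cE$ attains its minimum over $\cH$ at some $f_\cH$.
\end{assum}

\subsection{Linear convergence of DKLA and COKE}

Let $a$ be the smallest positive eigenvalue of $\bQ$ and $b$ the largest eigenvalue of $\bP$. Put
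\[
B=\frac b{2m}+\frac1a\Big(\sqrt b+\frac M{\sqrt{2m}}\Big)^2,\qquad q=\sqrt{\frac B{1+B}}<1,
\]
and let $V=\big(b\|\hat\bT^0-\bT^*\|_F^2+\|\nabla\hat R(\bT^*)\|_F^2/a\big)^{1/2}$.

\begin{theorem}[Linear convergence of DKLA]\label{t:dkla}
Let Assumptions \ref{a:graph} and \ref{a:convex} hold, and let $\bm\Gamma^0=\mathbf0$. For every $\rho>0$, DKLA satisfies $\max_i\sup_{\x}|\hat f_{\bt_i^k}(\x)-\hat f_{\bt^*}(\x)|=O(q^k)$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix A.

\begin{theorem}[Linear convergence of COKE]\label{t:coke}
Let Assumptions \ref{a:graph} and \ref{a:convex} hold, and let $\bm\Gamma^0=\mathbf0$. For every $\rho>0$, all nonnegative thresholds and all $k\ge0$, COKE satisfies
\begin{equation}\label{eq:main}
\max_i\sup_{\x}|\hat f_{\bt_i^{k+1}}(\x)-\hat f_{\bt^*}(\x)|
\le\sqrt2\,\|\bT^{k+1}-\bT^*\|_F
\le\frac1{\sqrt m}\Big(q^kV+2\sqrt{\rho|\mathcal C|}\sum_{j=1}^kq^{k-j}h(j)\Big).
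\end{equation}
In particular, if $h(k)=v\mu^k$ with $v>0$ and $\mu\in(0,1)$, the error is $O(r^k)$ for every $r>\max\{q,\mu\}$. Thus each agent's predictor converges R-linearly to $\hat f_{\bt^*}$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix A.

\begin{remark}
\citet{xu} ask that $\rho$ lie below a bound involving free constants $\eta_1,\eta_2,\eta_3,\nu$. That bound tends to infinity as the $\eta_j$ tend to zero, so dropping it only simplifies the statement. The gain in scope concerns the thresholds. By \eqref{eq:main}, any $h(k)\to0$ gives exact convergence, and a constant threshold $h$ leaves an error $O(h)$.
\end{remark}

\subsection{Generalization property of COKE}

Now take $\ell(\hat y,y)=(y-\hat y)^2$, for which Assumption~\ref{a:convex} holds automatically. Suppose that the risks are finite, that is, $\E y^2<\infty$. Let $\cE(\hat f^k)=\frac1N\sum_i\cE(\hat f_{\bt_i^k})$ be the average risk of the agents.

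\begin{theorem}\label{t:risk}
Let Assumptions \ref{a:graph}--\ref{a:exist} hold with $\|f_\cH\|_\cH\le1$, and run COKE with $\bm\Gamma^0=\mathbf0$ and $h(k)\to0$. Let $\delta\in(0,1)$, put $c=\sqrt{44(2+\E y^2)/\delta}$, and suppose that
\begin{equation}\label{eq:L}
L\ge\frac4{3\lambda}\log\frac8\delta .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:risk}
\lim_{k\to\infty}\cE(\hat f^k)-\cE(f_\cH)\le3\lambda+\frac{c\,(2\|\bt^*\|_2^2+14)}{\sqrt T}
\quad\text{and}\quad
\|\bt^*\|_2\le\sqrt{3N}\Big(1+\frac{2cN}{\lambda\sqrt T}\Big).
\end{equation}
Hence the excess risk is at most $3\lambda+O(1/\sqrt T)$ whenever $\|\bt^*\|_2=O(1)$. This condition is automatic when $N$ is fixed and $\lambda\sqrt T$ is bounded below.
\end{theorem}

\noindent\textbf{Proof.} See Appendix B.

\begin{remark}
Let $\mathbf K$ be the kernel matrix of the sample, $\lambda_{\mathbf K}$ its largest eigenvalue, and $d^\lambda_{\mathbf K}=\operatorname{Tr}(\mathbf K(\mathbf K+\lambda T\mathbf I)^{-1})$. \citet{xu} assume that $\lambda<\lambda_{\mathbf K}/T$ and $L\ge\frac1\lambda(\frac1{\epsilon^2}+\frac2{3\epsilon})\log(16d^\lambda_{\mathbf K}/\delta)$ for some $\epsilon\in(0,1)$. These conditions imply \eqref{eq:L}, because $d^\lambda_{\mathbf K}\ge\lambda_{\mathbf K}/(\lambda_{\mathbf K}+\lambda T)>\frac12$ and $\frac1{\epsilon^2}+\frac2{3\epsilon}>\frac53$.
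\end{remark}

\begin{remark}\label{rem:fix}
Theorem~\ref{t:risk} departs from the printed statement in two ways.

First, \citet{xu} define $\cE(\hat f^k)$ as a sum over the agents, but subtract a single $\cE(f_\cH)$. If $y$ is a uniform sign independent of $\x$, that difference is at least $N-1$ for all $\lambda$ and $T$. We therefore average.

Second, the constant in $O(1/\sqrt T)$ cannot be uniform over all $\lambda$. The original proof relies on a bounded loss and on \citet{li}, who assume that all estimators have bounded norm; \eqref{eq:risk} covers that case. To see that some restriction is needed, take the same labels and a Gaussian kernel, and let $x=1/j$ have probability proportional to $j^{-3/2}$, $j\ge1$. Then $f_\cH=0$. Each point with $T^{2/3}\le j\le2T^{2/3}$ has mass of order $1/T$, so it is sampled exactly once with probability bounded below. Hence, with probability bounded below, a fixed fraction of these points are sampled exactly once. For fixed $T$, let $\lambda\to0$ and $L\to\infty$. The RF Gram matrix of the distinct sample points tends to the nonsingular Gaussian one, so the fitted values at those points tend to their labels $\pm1$. The excess risk is then at least of order $T^{-1/3}$.
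\end{remark}

\section{Concluding Remarks}

The linear convergence of COKE follows from one error equation written at the nodes. The censoring rule enters only through $\|\hat\bt_i^k-\bt_i^k\|_2\le h(k)$, so \eqref{eq:main} holds for any way of choosing the broadcast values with that accuracy. The risk bound follows from the progress made by one fresh random feature and the variance of two empirical moments.

\appendix
\section*{Appendix A. Proof of Theorem 1 and Theorem 2}

\noindent\textbf{The error equation.} In matrix form, \eqref{eq:primal} and \eqref{eq:dual} read
\begin{equation}\label{eq:matrix}
\nabla\hat R(\bT^k)+\bm\Gamma^{k-1}+\bQ\bT^k=\bP(\hat\bT^{k-1}-\bT^k),\qquad \bm\Gamma^k=\bm\Gamma^{k-1}+\bQ\hat\bT^k .
\end{equation}
Put $\bU^k=\bT^k-\bT^*$, $\hat\bU^k=\hat\bT^k-\bT^*$ and $\bG^k=\nabla\hat R(\bT^k)-\nabla\hat R(\bT^*)$. The rows of $\nabla\hat R(\bT^*)$ sum to zero and the graph is connected, so $\nabla\hat R(\bT^*)=\bQ\bS^0$ for some $\bS^0$. Define the running sum $\bS^k=\bS^{k-1}+\hat\bU^k$. Since $\bm\Gamma^0=\mathbf0$ and $\bQ\bT^*=\mathbf0$, we have $\bQ\bS^k=\bm\Gamma^k+\nabla\hat R(\bT^*)$ for all $k$. Thus \eqref{eq:matrix} becomes
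\begin{equation}\label{eq:error}
\bG^k+\bQ(\bS^{k-1}+\bU^k)=\bP(\hat\bU^{k-1}-\bU^k).
\end{equation}
Measure pairs of matrices by the seminorm $\|(\bU,\bS)\|^2=\|\bU\|_{\bP}^2+\|\bS\|_{\bQ}^2$, and set
\[
\w^k=(\hat\bU^k,\ \bS^k),\qquad \tilde\w^k=(\bU^k,\ \bS^{k-1}+\bU^k).
\]
Here $\w^k$ is the state after step $k$, and $\tilde\w^k$ is what it would be if every agent transmitted at that step.

\medskip\noindent\textbf{Contraction.} By \eqref{eq:error}, the semi-inner product of $\tilde\w^k$ with $\w^{k-1}-\tilde\w^k=(\hat\bU^{k-1}-\bU^k,-\bU^k)$ equals $\langle\bG^k,\bU^k\rangle\ge m\|\bU^k\|_F^2$. Expanding $\|\w^{k-1}\|^2$ therefore gives
\begin{equation}\label{eq:drop}
\Delta:=\|\w^{k-1}\|^2-\|\tilde\w^k\|^2\ \ge\ \|\hat\bU^{k-1}-\bU^k\|_{\bP}^2+2m\|\bU^k\|_F^2 .
\end{equation}
This decrease controls both components of $\tilde\w^k$. For the first, $\|\bU^k\|_{\bP}^2\le b\Delta/(2m)$. For the second, diagonalizing shows that $a\|\bZ\|_{\bQ}^2\le\|\bQ\bZ\|_F^2$ and $\|\bP\bZ\|_F^2\le b\|\bZ\|_{\bP}^2$ for all $\bZ$, so \eqref{eq:error} yields
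\[
\sqrt a\,\|\bS^{k-1}+\bU^k\|_{\bQ}\le\sqrt b\,\|\hat\bU^{k-1}-\bU^k\|_{\bP}+M\|\bU^k\|_F\le\Big(\sqrt b+\frac M{\sqrt{2m}}\Big)\sqrt\Delta .
\]
Hence $\|\tilde\w^k\|^2\le B\Delta$, which rearranges to $\|\tilde\w^k\|\le q\|\w^{k-1}\|$.

\medskip\noindent\textbf{Censoring.} We have $\w^k-\tilde\w^k=(\mathbf E,\mathbf E)$ with $\mathbf E=\hat\bT^k-\bT^k$. By \eqref{eq:censor}, each row of $\mathbf E$ has norm at most $h(k)$. Since $\bP+\bQ=2\rho\mathbf D$, it follows that $\|(\mathbf E,\mathbf E)\|^2\le4\rho|\mathcal C|h(k)^2$. The triangle inequality gives
\[
\|\w^k\|\le q\|\w^{k-1}\|+2\sqrt{\rho|\mathcal C|}\,h(k).
\]
Iterate this from $\|\w^0\|\le V$. By \eqref{eq:drop}, $2m\|\bU^{k+1}\|_F^2\le\|\w^k\|^2$, which proves the second inequality of \eqref{eq:main}. The first follows from $\|\bp_L(\x)\|_2\le\sqrt2$. For $h(k)=v\mu^k$, the sum in \eqref{eq:main} is at most $vk\max\{q,\mu\}^k$. This proves Theorem~\ref{t:coke}, and $h\equiv0$ gives Theorem~\ref{t:dkla}. \qed

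\section*{Appendix B. Proof of Theorem 3}

Write $\|\cdot\|_p$ for the norm of $L^2(p)$, and $\phi_l=\phi(\cdot,\bm\omega_l)$. For every $r\in L^2(p)$,
\begin{equation}\label{eq:iso}
\E_{\bm\omega}\big\|\E_p[r\,\phi(\x,\bm\omega)]\big\|_2^2=\big\|\E_p[r\,\kappa(\x,\cdot)]\big\|_\cH^2=\sup_{\|f\|_\cH\le1}(\E_p[rf])^2 .
\end{equation}
Indeed, by \eqref{eq:rf}, the first two expressions both expand to $\iint r(\x,y)r(\x',y')\kappa(\x,\x')\,dp\,dp$. The last equality is the reproducing property.

By Assumption~\ref{a:exist}, $y-f_\cH(\x)$ is orthogonal to $\cH$ in $L^2(p)$. By \eqref{eq:iso}, it is almost surely orthogonal to every $\phi_l$ as well. Consequently
\begin{equation}\label{eq:pyth}
\cE(\hat f_{\bt})-\cE(f_\cH)=\|\hat f_{\bt}-f_\cH\|_p^2\qquad\text{for all }\bt .
\end{equation}

\begin{lemma}\label{l:approx}
Let $\|f\|_\cH\le1$. With probability at least $1-4e^{-3\lambda L/4}$, there is a vector $\bar\bt$ such that $\|\hat f_{\bar\bt}-f\|_p^2+\frac\lambda2\|\bar\bt\|_2^2\le3\lambda$.
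\end{lemma}

\begin{proof}
Since $\|f\|_p\le1$, we may assume $3\lambda<1$. Put $s=\lambda L/2$ and, for $0\le l\le L$,
\[
F_l=\min_{\mathbf u_1,\dots,\mathbf u_l}\ \Big\|f-\sum_{j\le l}\mathbf u_j^\top\phi_j\Big\|_p^2+s\sum_{j\le l}\|\mathbf u_j\|_2^2 .
\]
It suffices to show that $F_L\le3\lambda$, since we can then let $\bar\bt$ stack the blocks $\sqrt L\,\mathbf u_j$.

Let $r_l=f-\sum_{j\le l}\mathbf u_j^\top\phi_j$ be the residual at the minimizer. The normal equations $\E_p[r_l\phi_j]=s\mathbf u_j$ give $\E_p[r_lf]=F_l$. Put $\z_l=\E_p[r_l\phi_{l+1}]$, and let $\E_l$ denote expectation given $\bm\omega_1,\dots,\bm\omega_l$. Then
\[
\E_l\|\z_l\|_2^2\ge F_l^2,\qquad \|\z_l\|_2^2\le2F_l,\qquad F_{l+1}\le F_l-\frac{\|\z_l\|_2^2}{2+s}.
\]
The first inequality follows from \eqref{eq:iso}, and the second from Cauchy--Schwarz. For the third, keep $\mathbf u_1,\dots,\mathbf u_l$ and take $\mathbf u_{l+1}=\z_l/(2+s)$.

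For $0\le l<L$, define $W_l=3\lambda\|\z_l\|_2^2/(2F_l^2)$ if $F_l>3\lambda$, and $W_l=1$ otherwise. Then $0\le W_l\le1$ and $\E_lW_l\ge3\lambda/2$. By convexity,
\[
\E_l4^{-W_l}\le1-\tfrac34\E_lW_l\le e^{-9\lambda/8}.
\]
If $F_L>3\lambda$, then every $F_l$ exceeds $3\lambda$, and
\[
\frac1{3\lambda}>\sum_{l<L}\Big(\frac1{F_{l+1}}-\frac1{F_l}\Big)\ge\sum_{l<L}\frac{F_l-F_{l+1}}{F_l^2}\ge\frac2{3\lambda(2+s)}\sum_{l<L}W_l .
\]
This forces $\sum_{l<L}W_l<1+\lambda L/4$. By Markov's inequality applied to $4^{-\sum_lW_l}$, that event has probability at most $4^{1+\lambda L/4}e^{-9\lambda L/8}\le4e^{-3\lambda L/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:risk}]
By \eqref{eq:main}, $\cE(\hat f^k)\to\cE(\hat f_{\bt^*})$. Let $\hat\E$ be the empirical mean that gives each sample of agent $i$ the weight $1/(NT_i)$, and let $\alpha=\lambda/N\le\lambda/2$. Then $\bt^*$ minimizes $\hat\E(y-\hat f_{\bt})^2+\alpha\|\bt\|_2^2$. Put $\bm\Sigma=\E_p[\bp_L\bp_L^\top]$ and $\mathbf g=\E_p[y\bp_L]$, let $\hat{\bm\Sigma},\hat{\mathbf g}$ be their empirical versions, and set
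\[
\eta^2=\|\hat{\bm\Sigma}-\bm\Sigma\|_F^2+\|\hat{\mathbf g}-\mathbf g\|_2^2 .
\]
The weights sum to one and, by Assumption~\ref{a:balance}, each is below $11/T$. So their squares sum to at most $11/T$. Conditioning on the features and adding variances gives $\E\eta^2\le11(4+2\E y^2)/T$. By Markov's inequality, $\eta\le c/\sqrt T$ with probability at least $1-\delta/2$. By \eqref{eq:L}, Lemma~\ref{l:approx} supplies $\bar\bt$ for $f=f_\cH$ with probability at least $1-\delta/2$. Assume that both events occur, and note that $\|\bar\bt\|_2^2\le6$.

The gap $\psi(\bt)=\cE(\hat f_{\bt})-\hat\E(y-\hat f_{\bt})^2$ satisfies
\[
|\psi(\bt)-\psi(\mathbf0)|=|\bt^\top(\bm\Sigma-\hat{\bm\Sigma})\bt-2\bt^\top(\mathbf g-\hat{\mathbf g})|\le\eta\,(2\|\bt\|_2^2+1).
\]
Compare $\bt^*$ with $\bar\bt$ in the empirical objective, and use \eqref{eq:pyth}:
\[
\cE(\hat f_{\bt^*})\le\cE(\hat f_{\bar\bt})+\alpha\|\bar\bt\|_2^2+\psi(\bt^*)-\psi(\bar\bt)\le\cE(f_\cH)+3\lambda+\eta\,(2\|\bt^*\|_2^2+14).
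\]
This is the first bound in \eqref{eq:risk}.

For the second, let $\bt^\circ=(\bm\Sigma+\alpha\mathbf I)^{-1}\mathbf g$ be the minimizer of $\cE(\hat f_{\bt})+\alpha\|\bt\|_2^2$. Comparing it with $\bar\bt$ and using \eqref{eq:pyth} gives $\alpha\|\bt^\circ\|_2^2\le3\lambda$, that is, $\|\bt^\circ\|_2\le\sqrt{3N}$. Subtracting the normal equations of $\bt^*$ and $\bt^\circ$ gives
\[
(\hat{\bm\Sigma}+\alpha\mathbf I)(\bt^*-\bt^\circ)=(\hat{\mathbf g}-\mathbf g)-(\hat{\bm\Sigma}-\bm\Sigma)\bt^\circ .
\]
Hence $\|\bt^*-\bt^\circ\|_2\le\eta(1+\sqrt{3N})/\alpha\le2\sqrt{3N}\,cN/(\lambda\sqrt T)$, as required.
\end{proof}

\end{document}
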